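# The Role of Vanishing Neurons in Gradient Descent with Large Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan, Li and Wu (2025) observed that gradient descent (GD) on a two-layer ReLU teacher-student network starts to return solutions with zero neurons once the learning rate passes a threshold. We ask what these neurons do on their way to zero. In this model, shrinking a neuron does not reduce the sharpness of a minimum, and above a threshold $\eta_c$, which we compute, every smooth global minimum is unstable. We prove that GD can **still converge to zero loss**. For at least four teacher neurons, a larger input dimension and all large widths $m$, it does so from an open set of initializations at learning rates up to $(1+\delta)\eta_c$, with $\delta>0$ independent of $m$. Along these trajectories a **constant fraction of the neurons vanishes**. The vanishing neurons stabilize the others by pointing against a teacher neuron, and a period-two oscillation keeps their norms nearly equal. Conversely, above $\eta_c$ almost every run that converges to a global minimum has a sparse limit.

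## 1 Introduction

Linear stability is the standard explanation of how the learning rate selects a solution. GD with learning rate $\eta$ generically avoids minima whose sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$ (Wu et al., 2018; Ahn et al., 2022). When even the flattest minimum is too sharp, one expects GD to oscillate forever or diverge.

While studying linear mode connectivity (LMC) modulo permutation, Zhan et al. (2025) found a different behavior. Their student has fixed output weights and learns an orthonormal teacher. As $\eta$ grows, zero rows abruptly appear in the trained weight matrix, and they credit this sparsity with lowering the barrier between permuted solutions. They left its cause open.

One might answer that zero neurons drop out of the Hessian, so that sparse minima are flatter. This does not explain how GD reaches them. The gradient with respect to a neuron depends only on the residual and the neuron's *direction*, so an arbitrarily small neuron adds as much sharpness as a large one. Moreover, parallel neurons receive identical updates, so two of different lengths cannot both slide to zero along a ray. This suggests the following question.

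*Can GD converge to a global minimum when all smooth global minima are unstable? If so, what do the vanishing neurons do to make it possible?*

**Our contribution.** We answer both parts in the model of Zhan et al., with $m$ student and $M$ teacher neurons.

- First, we find the exact learning rate $\eta_c$ beyond which minima without zero neurons attract only a null set (Theorem 4). When $M$ divides $m$ and $\eta$ is slightly smaller, any two such solutions found by GD almost surely have zero barrier modulo permutation (Corollary 5).
- Second, and mainly, we prove convergence **beyond** $\eta_c$ (Theorem 6). Letting a small fraction $\kappa$ of the neurons vanish permits a learning rate larger by a factor $1+\Omega(\kappa)$, uniformly in the width.
- Third, we identify the mechanism on these trajectories. The vanishing neurons have norm of order $t^{-2}$, are nearly antiparallel to a teacher neuron, and oscillate with period two. No gradient noise or regularization is involved.

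### 1.1 Related Works

**Large learning rates.** Lee et al. (2016) and Ahn et al. (2022) show that GD avoids unstable fixed points, and Theorem 4(b) follows their argument. Mulayoff et al. (2021) derive necessary stability conditions for ReLU networks. At the edge of stability (Cohen et al., 2021), oscillations move GD toward flatter regions (Damian et al., 2023). The closest results concern learning rates too large for even the flattest minimum. There Chen and Bruna (2023), for a single ReLU neuron among other models, and MacDonald et al. (2025), for overparameterized least squares, prove convergence to period-two orbits with positive loss. In that range of learning rates we obtain convergence to zero loss.

**Sparsity.** Andriushchenko et al. (2023) and Chen et al. (2023) attribute the sparsity of large-step SGD to multiplicative noise. Those mechanisms are absent from the deterministic dynamics studied here.

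**Teacher-student networks.** Lin et al. (2024) characterize the global minima of our loss, and Safran and Shamir (2018) and Huang et al. (2026) study its local minima. Convergence results for small learning rates or gradient flow include Zhou et al. (2021), Xu and Du (2023), Zhu et al. (2025) and Li et al. (2026). We build on the insight of Xu and Du that the loss is cubic in the angles between duplicated neurons, so that these angles decay only like $1/t$.

## 2 Preliminaries

**Notation.** We write $|w|$ for the Euclidean norm, $\hat w=w/|w|$, $\sigma(z)=\max(z,0)$ and $c=2/\pi$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. Unmarked expectations are over $x\sim N(0,I_d)$, and $1_w$ is the indicator of $\{w\cdot x>0\}$.

**Model setup.** For $W=(w_1,\dots,w_m)\in(\mathbb R^d)^m$, let
$$L(W)=\mathbb E_{x\sim\mathrm{Unif}(\mathbb S^{d-1})}\Big(\sum_{i=1}^m\sigma(w_i\cdot x)-\sum_{j=1}^M\sigma(x_j)\Big)^2 .$$
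GD is the iteration $W_{t+1}=W_t-\eta\nabla L(W_t)$. The convention at $w_i=0$ will play no role.

**Assumption 1.** $2\le M<d$ and $m\ge M$.

**Lemma 2** (Lin et al., 2024). *$L(W)=0$ if and only if every $w_i$ is zero or a positive multiple of one of $e_1,\dots,e_M$, and the multiples of each $e_j$ sum to $e_j$.*

The **type** of a global minimum is $n=(n_1,\dots,n_M)$, where $n_j\ge1$ counts the positive multiples of $e_j$. The minimum is **dense** if $\sum_jn_j=m$ and **sparse** otherwise.

It is convenient to use $\ell=dL/2$, half the Gaussian squared error, with step size $h=2\eta/d$. Then $\nabla_{w_i}\ell=\sum_{i'}\Psi(w_i,w_{i'})-\sum_j\Psi(w_i,e_j)$, where
$$\Psi(w,u)=\mathbb E[1_w\,\sigma(u\cdot x)\,x]=\frac{(\pi-\vartheta)u+|u|\sin\vartheta\;\hat w}{2\pi}\tag{1}$$
and $\vartheta$ is the angle between $w$ and $u$. The function $\Psi$ is analytic when $w,u$ are linearly independent. It is $C^1$ whenever both are nonzero, with
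$$\partial_u\Psi=H(w,u):=\mathbb E[1_w1_u\,xx^{\mathsf T}],\qquad \partial_w\Psi=\frac{|u|\sin\vartheta}{2\pi|w|}\big(I-\hat w\hat w^{\mathsf T}+\nu\nu^{\mathsf T}\big).\tag{2}$$
Here $\nu$ is the unit vector along the component of $u$ orthogonal to $w$ (Safran and Shamir, 2018; Safran et al., 2021). Thus $L$ is $C^2$ near dense minima. It is not $C^2$ near sparse ones, because $\Psi(e_1,\cdot)$ is homogeneous of degree one and nonlinear.

## 3 Stability Analysis

Let $\mathbf H=(H(e_j,e_l))_{j,l\le M}$, a block matrix acting on $(\mathbb R^d)^M$. Let $D_n$ multiply the $j$-th block by $n_j$. At a dense minimum of type $n$, the blocks of $\nabla^2\ell$ are $H(w_i,w_{i'})$, so its top eigenvalue is
$$\lambda(n)=\lambda_{\max}\big(D_n^{1/2}\mathbf HD_n^{1/2}\big).$$
It does not depend on the norms of the neurons.

**Lemma 3.** *We have $\mathbf H\succeq\frac{1-c}4I$. Its top eigenvalue is simple and equals*
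$$\lambda_\star=\tfrac18\Big((1+c)M+2+\sqrt{(1-c)^2(M-2)^2+4(M-1)}\Big).$$
*The unit eigenvector $\psi$ has blocks $\psi_j=\psi'e_j+\psi''\sum_{l\le M,\,l\ne j}e_l$ with $\psi',\psi''>0$. If $\sum_jn_j=m$, then*
$$\frac mM\lambda_\star+\frac{1-c}{4m}\sum_j\Big(n_j-\frac mM\Big)^2\le\lambda(n)\le\lambda_\star\max_jn_j.\tag{3}$$

Define
$$\eta_c=\frac d{\min_{n\text{ dense}}\lambda(n)},\qquad\eta_\star=\frac{dM}{m\lambda_\star}.$$
By (3), $\eta_\star/(1+M/m)\le\eta_c\le\eta_\star$, and $\eta_c=\eta_\star$ when $M$ divides $m$. For $M=6$ and $d=8$, a setting used by Zhan et al., $\eta_\star\approx23.2/m$.

**Theorem 4.** *Let $n$ be a dense type.*

*(a) If $\eta\lambda(n)<d$, GD converges to minima of type $n$ from a nonempty open set of initializations.*

*(b) If $\eta\lambda(n)>d$, it does so only from a set of Lebesgue measure zero.*

*In particular, for $\eta>\eta_c$ and almost every initialization, if GD converges to a global minimum then that minimum is sparse.*

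Zhan et al. compare dense solutions of types $n,n'$ through the overlap proportion $P=\frac1m\sum_j\min(n_j,n_j')$, which they analyze under a multinomial assumption. Theorem 4 controls $P$ without that assumption.

**Corollary 5.** *Let $\eta\le\eta_c$. Outside a null set of initializations, any two dense global minima reached by GD satisfy*
$$1-P\le\sqrt{6M(\eta_\star/\eta-1)}.$$
*If the right side is below $1/m$, their barrier modulo permutation is zero.*

## 4 Convergence Beyond the Threshold

Theorem 4 leaves open the possibility that almost no run converges when $\eta>\eta_c$. Indeed, every sparse minimum is then a limit of unstable dense minima, and almost no trajectory ever contains an exactly zero neuron (Appendix A.3). Our main theorem rules this possibility out. Set
$$\xi=\sum_jH(-e_1,e_j)\psi_j,\qquad\rho_M=1-\frac{M|\xi|^2}{\lambda_\star^2}.$$
We show in Appendix A.1 that $\rho_M>1/M$. For example, $\rho_6\approx0.76$.

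**Theorem 6.** *Let $M\ge4$ and $0<\rho<\rho_M$. There is $\kappa_0=\kappa_0(M,d,\rho)>0$ with the following property. Let $1\le k\le\kappa_0m$, let $n$ satisfy $\sum_jn_j=m-k$ and $|n_j-m/M|\le k$, and let*
$$\eta_c\le\eta\le\Big(1+\rho\,\frac km\Big)\eta_\star .$$
*Then, from a nonempty open set of initializations, GD converges to a global minimum of type $n$, which has exactly $k$ zero neurons. Moreover:*

- *the surviving neurons have limiting norms $\Theta(1/m)$;*
- *each vanishing neuron has norm $\Theta(t^{-2})$ as $t\to\infty$ and makes an angle $O(k/m)$ with $-e_1$;*
- *the last coordinate of each vanishing neuron changes sign at every step.*

*For $M=2,3$ the same holds with $k=1$.*

Taking $k=\lfloor\kappa_0m\rfloor$ gives a window of learning rates whose relative size does not shrink with the width.

**Corollary 7.** *For $M\ge4$ there are $\delta>0$ and $m_0$, depending only on $M$ and $d$, such that the following holds whenever $m\ge m_0$ and $\eta_c<\eta\le(1+\delta)\eta_c$. From Gaussian initialization, GD converges to a dense global minimum with probability zero. It converges to a global minimum with at least $\delta m$ zero neurons with positive probability.*

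For comparison, (3) shows that the surviving neurons, taken as a network on their own, are linearly stable only if $\eta\le\eta_\star/(1-k/m)$. Among limits with that property, the linear trade-off in Theorem 6 is therefore optimal, up to replacing the slope $\rho_M$ by $1$.

**The mechanism.** The proof is in Appendices A.2 and A.4. Informally, three effects cooperate.

1. Duplicated surviving neurons merge slowly, and the residual they leave exerts forces of order $t^{-2}$. Neurons of total norm $\Theta(t^{-2})$ near the ray through $-e_1$ help to fit this residual. They are held there and vanish together with it.
2. A neuron pointing along $-e_1$ contributes only a fraction $1-\rho_M$ of what a neuron along $e_1$ contributes to the unstable mode. This holds however small the neuron is.
3. The residual creates a V-shaped valley around the ray, across which the vanishing neurons bounce. Each step contracts their differences in every direction except their current one. That direction alternates, so two steps contract all differences. Hence many neurons can reach zero together.

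## 5 Conclusion and Discussion

In the model of Zhan et al., a learning rate above $\eta_c$ forces the global minima found by GD to be sparse, and GD can reach such minima. The neurons that end at zero affect the dynamics at all times. Their directions, which cannot be read from the final weights, are what make our trajectories stable. The sharpness of smooth minima therefore does not determine the largest learning rate at which a ReLU network can converge.

Our convergence theorem is local. We do not estimate $\kappa_0$ or the probability in Corollary 7, and other trajectories may cycle or converge by another mechanism. For general trajectories above $\eta_c$, we prove only that a limiting global minimum has at least one zero neuron. Whether it must have $\Omega(m(\eta/\eta_c-1))$ of them remains open, as does the extension to SGD.

## References

- Ahn, Zhang and Sra (2022). Understanding the unstable convergence of gradient descent. *ICML*.
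- Andriushchenko, Varre, Pillaud-Vivien and Flammarion (2023). SGD with large step sizes learns sparse features. *ICML*.
- Chen and Bruna (2023). Beyond the edge of stability via two-step gradient updates. *ICML*.
- Chen, Kunin, Yamamura and Ganguli (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.
- Cohen, Kaur, Li, Kolter and Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Damian, Nichani and Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*.
- Huang, Loureiro and Sarao Mannelli (2026). Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
- Lee, Simchowitz, Jordan and Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Li, Li, Wu and Wang (2026). Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.
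- Lin, Li and Wu (2024). Exploring neural network landscapes: star-shaped and geodesic connectivity. arXiv:2404.06391.
- MacDonald et al. (2025). Convergence rates for gradient descent on the edge of stability in overparametrised least squares. *NeurIPS*.
- Mulayoff, Michaeli and Soudry (2021). The implicit bias of minima stability: a view from function space. *NeurIPS*.
- Safran and Shamir (2018). Spurious local minima are common in two-layer ReLU neural networks. *ICML*.
- Safran, Yehudai and Shamir (2021). The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*.
- Wu, Ma and E (2018). How SGD selects the global minima in over-parameterized learning. *NeurIPS*.
- Xu and Du (2023). Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*.
- Zhan, Li and Wu (2025). Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001.
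- Zhou, Ge and Jin (2021). A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*.
- Zhu, Liu and Cevher (2025). How gradient descent balances features: a dynamical analysis for two-layer neural networks. *ICLR*.

## Appendix A: Proofs

Throughout, $U=(U_1,\dots,U_M)\in(\mathbb R^d)^M$, and $U_{jl}$ is the $l$-th coordinate of $U_j$. Sums over $j$ and $l$ run over $1,\dots,M$.

### A.1 The Proof of Lemma 3

We have $H(e_j,e_j)=I/2$ and $H(-e_j,e_j)=0$. For $j\ne l$, we have $4H(\pm e_j,e_l)=I\pm c(e_je_l^{\mathsf T}+e_le_j^{\mathsf T})$. Hence
$$4(\mathbf HU)_j=\sum_lU_l+(GU)_j,\qquad(GU)_{jl}=\begin{cases}U_{jj}+c\sum_{j'\ne j}U_{j'j'},&l=j,\\U_{jl}+cU_{lj},&l\ne j,\ l\le M,\\U_{jl},&l>M.\end{cases}\tag{4}$$
The eigenvalues of $G$ are $1$, $1\pm c$ and $1+c(M-1)$. This gives the lower bound on $\mathbf H$.

On the coordinates $l\le M$, the matrix $\mathbf H$ is nonnegative and irreducible. Each coordinate $l>M$ contributes a separate block, equal to a proper principal submatrix of the first block. By Perron–Frobenius, the top eigenvalue is simple, and its eigenvector is supported and positive on the first block. Permutation symmetry gives the stated form of $\psi$. On vectors of that form, $4\mathbf H$ acts by
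$$\begin{pmatrix}2+c(M-1)&M-1\\1&M+c\end{pmatrix},$$
which yields $\lambda_\star$.

The upper bound in (3) is immediate. For the lower bound, write $D_n\psi=\frac mM\psi+\chi$. Since $|\psi_j|^2=1/M$, we have $\chi\perp\psi$ and $|\chi|^2=\frac1M\sum_j(n_j-m/M)^2$. The test vector $D_n^{1/2}\psi$ gives $\lambda(n)\ge\frac Mm\langle D_n\psi,\mathbf HD_n\psi\rangle$, and (3) follows. ∎

**The bound on $\rho_M$.** For $j\ne1$, the entries of $H(-e_1,e_j)$ and $H(e_1,e_j)$ agree in absolute value. Hence $|\xi|\le|(\mathbf H\psi)_1-\psi_1/2|=(\lambda_\star-\frac12)/\sqrt M$. Since $\frac12<\lambda_\star\le\frac M2$,
$$\rho_M\ge1-\Big(1-\frac1{2\lambda_\star}\Big)^2>\frac1{2\lambda_\star}\ge\frac1M.$$

### A.2 Reduction to a Frozen Map

Let $w^{(l)}=w-(w\cdot e_l)e_l$ and
$$N_l(w)=\frac1{2\pi}\Big(|w^{(l)}|+\frac{(w\cdot e_d)^2}{|w^{(l)}|}\Big).$$
By (2), $N_l(w)$ is the second derivative of $u\mapsto\mathbb E[\sigma(w\cdot x)\sigma(u\cdot x)]$ at $e_l$ in the direction $e_d$. Consequently $\partial_u^2\Psi(w,e_l)[e_d,e_d]=\nabla N_l(w)$.

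For $q\in[0,\infty)^M$, define the **frozen map** $\mathcal G_q$ on $Y=(U,v_1,\dots,v_k)$ by
$$\begin{aligned}U_j^+&=U_j-hn_j\Big[(\mathbf HU)_j+\sum_i\Psi(e_j,v_i)+\frac c4\sum_{l\ne j}q_l\,e_j\Big],\\v_i^+&=v_i-h\Big[\sum_jH(v_i,e_j)U_j+\sum_{i'}\Psi(v_i,v_{i'})+\sum_lq_l\nabla N_l(v_i)\Big].\end{aligned}\tag{5}$$
Let $R$ flip the $d$-th coordinate of every vector. It commutes with $\mathcal G_q$. Multiplying $q$ by a positive constant conjugates $\mathcal G_q$ by a dilation.

**Proposition 8.** *Fix $h>0$, $k\ge0$ and $n_j\ge1$ with $k+\sum_jn_j=m$. Put $\alpha_j=0$ if $n_j=1$ and $\alpha_j=\frac12$ if $n_j=2$. Otherwise choose any $\alpha_j\in(1/n_j,1/2)$. Let $q_j=\pi^2\alpha_j$.*

*Suppose $R\mathcal G_q$ has a fixed point $Y^*=(U^*,v^*)$ at which its Jacobian has spectral radius less than one, and no $v_i^*$ lies on a line $\mathbb Re_j$ with $j\le M$. Then GD converges to minima of type $n$ from a nonempty open set. This set can be chosen so that the $k$ vanishing neurons stay within any prescribed relative error of $\theta_t^2R^tv_i^*$, where $\theta_t\sim1/(ht)$.*

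*Proof.* Constants in this proof may depend on all the fixed data.

**Step 1: coordinates.** Take a small $\theta_0>0$ and set $\theta_{t+1}=\theta_t(1-h\theta_t)$. Then $\theta_t\sim1/(ht)$ and $\sum_th\theta_t^2=\theta_0$. Divide $m-k$ of the neurons into groups $I_j$ of sizes $n_j$. At time $t$, write
$$w_i=a_ie_j+\theta_tb_i+\theta_t^2U_j/n_j\quad(i\in I_j),\qquad b_i\perp e_j,\quad\sum_{i\in I_j}a_i=1,\quad\sum_{i\in I_j}b_i=0.$$
Write the other neurons as $\theta_t^2v_1,\dots,\theta_t^2v_k$. With $Z=(a,b)$, the map $(Z,Y)\mapsto W$ is an affine bijection.

Define $Z^*$ group by group. If $n_j\ge2$, two *heavy* neurons have $a_i=\alpha_j$ and $b_i=\pm\pi\alpha_je_d$. Any remaining *light* neurons have $b_i=0$ and $a_i=\alpha_j'=(1-2\alpha_j)/(n_j-2)<\alpha_j$. If $n_j=1$, there is nothing to choose.

**Step 2: expansion of the gradient.** Let $(Z,Y)$ be near $(Z^*,Y^*)$ or $(Z^*,RY^*)$, and abbreviate $\theta=\theta_t$. If $\hat w$ is bounded away from $\pm e_j$, Taylor expansion and homogeneity give
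$$\sum_{i\in I_j}\Psi(w,w_i)-\Psi(w,e_j)=\theta^2\Big[H(w,e_j)U_j+\sum_{i\in I_j}\frac{\partial_u^2\Psi(w,e_j)[b_i,b_i]}{2a_i}\Big]+O(\theta^3).\tag{6}$$
At $Z^*$ the last sum is $q_j\nabla N_j(w)$. If $w$ belongs to another group $I_l$, we may replace it by $e_l$ at a cost $O(\theta^3)$, and $\nabla N_j(e_l)=\frac c4e_l$. The same replacement is allowed in the terms $\theta^2\Psi(w,v_i)$.

For nearly parallel vectors, (1) gives
$$\Psi(w,u)=\frac u2+\frac{|u|}{2\pi}|\hat w-\hat u|(\hat w-\hat u)+O(|u|\vartheta^3).$$
Put $\zeta_i=b_i/a_i$, so that $\hat w_i=e_j+\theta\zeta_i+O(\theta^2)$ for $i\in I_j$. Then
$$\sum_{i'\in I_j}\Psi(w_i,w_{i'})-\Psi(w_i,e_j)=\theta^2\big[\tfrac12U_j+\partial_{b_i}E_a(b)\big]+O(\theta^3),\tag{7}$$
where $E_a$ is the $C^2$ function
$$E_a(b)=\frac1{6\pi}\sum_j\Big(\sum_{\{i,i'\}\subset I_j}a_ia_{i'}|\zeta_i-\zeta_{i'}|^3-\sum_{i\in I_j}a_i|\zeta_i|^3\Big).$$
At $Z^*$ we have $\partial_{b_i}E=b_i$. For a light neuron both sides vanish. For a heavy neuron the left side is $\pm\frac{\pi^2}{2\pi}\big(4\alpha_j+(1-2\alpha_j)-1\big)e_d=\pm\pi\alpha_je_d$. In particular, these terms sum to zero in each group.

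Within a group, all gradient terms of order $\theta^2$ other than $\partial_{b_i}E$ are common to its neurons. Subtracting group means from the GD update therefore yields
$$Z_{t+1}=Z_t+h\theta_tX(Z_t)+O(\theta_t^2),\qquad X(a,b)=\big(0,\;b-\nabla E_a(b)\big),\tag{8}$$
where the gradient is taken within the zero-sum subspace. The group sums and the remaining $k$ neurons satisfy
$$Y_{t+1}=\mathcal G_q(Y_t)+O\big(\theta_t+|Z_t-Z^*|\big).\tag{9}$$

**Step 3: the slow variables.** Write $\|u\|^2=|u|^2+(u\cdot e_d)^2$. The Hessian form of $|\zeta|^3/(6\pi)$ at $re_d$ is $\frac{|r|}{2\pi}\|\cdot\|^2$. Consider one group, with heavy neurons $1,2$, and a perturbation $\beta_i=a_i\omega_i$ of $b_i$ with $\sum_i\beta_i=0$. The Hessian form of $E$ at $Z^*$ is
$$\alpha_j^2\|\omega_1-\omega_2\|^2+\frac{\alpha_j\alpha_j'}2\sum_{i\text{ light}}\big(\|\omega_1-\omega_i\|^2+\|\omega_2-\omega_i\|^2\big)-\frac{\alpha_j}2\big(\|\omega_1\|^2+\|\omega_2\|^2\big).$$
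The light masses sum to $1-2\alpha_j$, and the light $\beta_i$ sum to $-\beta_1-\beta_2$. Expanding the squares therefore gives
$$\|\beta_1\|^2+\|\beta_2\|^2+\frac{\alpha_j}{\alpha_j'}\sum_{i\text{ light}}\|\beta_i\|^2\ \ge\ \sum_i|\beta_i|^2 .$$
Equality holds exactly when the light $\beta_i$ vanish and $\beta_1=-\beta_2\perp e_d$. These are the infinitesimal rotations of the group inside $e_j^\perp$.

The field $X$ preserves the configurations in which all $b_i$ are parallel to $e_d$, and there $\nabla^2E\succeq2I$ at $Z^*$. The implicit function theorem gives such a zero of $X$ for every $a$ near $a^*$. Rotating each group produces a $C^1$ manifold $\mathcal N$ of zeros through $Z^*$. The Jacobian $DX(Z^*)$ is block triangular with diagonal blocks $0$ and $I-\nabla^2E$. So its zero eigenvalue has algebraic multiplicity $\dim\mathcal N$, and its other eigenvalues are negative.

Write $\mathcal N$ as a graph over its tangent space, with values in the stable subspace of $DX(Z^*)$. Let $r_t$ be the displacement of $Z_t$ from this graph along the stable subspace. Since $X$ vanishes on $\mathcal N$, we have $X(Z_t)=DX(Z^*)r_t+o(1)|r_t|$, where $o(1)\to0$ as $Z_t\to Z^*$. In a suitable norm and a small neighborhood of $Z^*$, (8) then gives, for some $c_0,C>0$,
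$$|r_{t+1}|\le(1-c_0\theta_t)|r_t|+C\theta_t^2,\qquad|Z_{t+1}-Z_t|\le C\theta_t|r_t|+C\theta_t^2.$$
Summing the first inequality bounds $\sum_t\theta_t|r_t|$. Hence, over any initial time interval on which the expansions hold,
$$\sum_t|Z_{t+1}-Z_t|\le C'\big(|Z_0-Z^*|+\theta_0\big).\tag{10}$$

**Step 4: conclusion.** In a suitable norm, $R\mathcal G_q$ is a contraction on any sufficiently small ball around $Y^*$. By (9), $R^tY_t$ cannot leave this ball while $\theta_t+|Z_t-Z^*|$ stays below some positive constant. By (10), that condition persists while $R^tY_t$ is in the ball, provided $\theta_0$ and $|Z_0-Z^*|$ are small enough. By induction, both hold for all $t$.

By (10), $a_t$ converges to a positive vector, which can be made as close to $a^*$ as we wish. Since $\theta_t\to0$, the iterates $W_t$ converge to a minimum of type $n$. For fixed $\theta_0$, the admissible pairs $(Z_0,Y_0)$ contain a nonempty open set. ∎

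### A.3 The Proofs of Theorem 4 and Corollary 5

**Part (a).** Apply Proposition 8 with $k=0$. The frozen map is affine with linear part $I-hD_n\mathbf H$. This matrix commutes with $R$, and its spectral radius is below one because $\mathbf H\succ0$ and $h\lambda(n)<2$.

**Part (b).** We first show that preimages of null sets under the GD map $T$ are null. The map $T$ is analytic on the set $\Omega$ where $w_1,\dots,w_m,e_1,\dots,e_M$ are pairwise linearly independent. The complement of $\Omega$ is algebraic of codimension at least $d-1\ge2$, so $\Omega$ is connected and has full measure.

At $w_1=\dots=w_m=ae_d$, formula (2) gives
$$\nabla^2\ell=\tfrac12\mathbf 1\mathbf 1^{\mathsf T}\otimes I-a^{-1}I\otimes\Gamma,$$
where $\Gamma\succeq0$ has kernel $\mathbb Re_d$. For small $a>0$, the only positive eigenvalue is $m/2$. Since $1/h<\lambda(n)/2\le m/4$, we have $\det DT\ne0$ at this point, and hence somewhere in $\Omega$. By analyticity, $T$ is a local diffeomorphism almost everywhere, which proves the claim. In particular, almost no trajectory ever contains a zero neuron.

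Now let $W^*$ have type $n$. The symmetric matrix $DT(W^*)$ expands a nonzero subspace by a factor at least $\mu>1$, and it is nonexpansive on the orthogonal complement. Take a ball around $W^*$ on which $\|DT-DT(W^*)\|\le(\mu-1)/5$.

Suppose two orbits remain in this ball, and the expanding component of their difference is longer than the other component. Then it stays longer and grows geometrically, which is impossible. So the points whose orbits remain in the ball lie on a Lipschitz graph over a proper subspace, which is a null set. Countably many such balls cover the minima of type $n$, and an orbit converging to one of these minima eventually remains in one of the balls. Taking preimages finishes the proof. ∎

**Corollary 5.** Outside a null set, a dense limit has $\eta\lambda(n)\le d$. By Cauchy–Schwarz and (3),
$$\Big(\frac1m\sum_j\Big|n_j-\frac mM\Big|\Big)^2\le\frac{4\lambda_\star}{1-c}\Big(\frac{\eta_\star}\eta-1\Big)\le6M\Big(\frac{\eta_\star}\eta-1\Big).$$
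Now use $1-P=\frac1{2m}\sum_j|n_j-n_j'|$. If $1-P<1/m$, then $n=n'$. After a permutation, the two minima then lie in the same convex set of minima from Lemma 2. ∎

### A.4 The Proof of Theorem 6

We construct the fixed point required by Proposition 8. The following fact will be used twice.

**Lemma 9.** *Let $\mathcal K$ be symmetric with $0\preceq\mathcal K\prec2I$ and kernel $\mathbb Ru$. If $Ru\ne\pm u$, then $R(I-\mathcal K)$ has spectral radius less than one.*

*Proof.* The matrix $I-\mathcal K$ is nonexpansive and preserves the norm only of multiples of $u$. An eigenvalue of modulus one would therefore force $Ru=\pm u$. ∎

Put $\kappa=k/m$, $\varepsilon=hk$, $\gamma_j=hn_j$ and $\gamma_\star=2/\lambda_\star$. Since $1/m\le\kappa$, the hypotheses give $\varepsilon=\Theta(\kappa)$ and $\gamma_j=\gamma_\star+O(\kappa)$. In this subsection, constants depend only on $M,d,\rho$.

**Step 1: synchronized neurons.** We seek a fixed point at which every $v_i$ equals $V/k$, where
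$$V=-Ae_1+\varepsilon B,\qquad A>0,\quad0\ne B\perp e_1.$$
On such configurations, (5) reads
$$U_j^+=U_j-\gamma_jF_j,\qquad A^+=A+\varepsilon g_1,\qquad B^+=B-(g-g_1e_1),\tag{11}$$
where $g_1=g\cdot e_1$ and
$$F_j=(\mathbf HU)_j+\Psi(e_j,V)+\frac c4\sum_{l\ne j}q_le_j,\qquad g=\sum_jH(V,e_j)U_j+\frac V2+\sum_lq_l\nabla N_l(V).$$
The width enters only through $(\varepsilon,\gamma)$.

These expressions extend smoothly to $\varepsilon=0$. Indeed, $\nabla N_1(V)=\nabla N_1(B)$. The matrix $H(V,e_1)$ is a Gaussian integral over a wedge of opening $\arctan(\varepsilon|B|/A)$, and $\Psi(e_1,V)=H(V,e_1)V$. All other terms are smooth near $V=-Ae_1$.

Let $\Sigma=\sum_jU_j-Ae_1$, and let $p$ be $U$ with $A$ added to its $(1,1)$ entry. At $\varepsilon=0$, equation (4) and the identity $H(e_1,u)+H(-e_1,u)=I/2$ give
$$4F_j=\Sigma+(Gp)_j+c\sum_{l\ne j}q_le_j,\qquad g=\frac\Sigma2-F_1+q_1\nabla N_1(B).\tag{12}$$

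**Step 2: an explicit solution at $\varepsilon=0$.** Set
$$J=M-1,\qquad K=\frac1{1-c^2},\qquad Q=1+\frac{J-1}{1+c},\qquad z=\frac{e_2+\dots+e_M}{\sqrt J}.$$
Let $A=A_0$ be a small positive number, to be fixed in Step 5. For distinct $j,l\in\{2,\dots,M\}$, take
$$U_{11}=cKJ+A_0,\quad U_{1j}=K,\quad U_{j1}=-cK,\quad U_{jj}=-Q-K,\quad U_{jl}=\frac1{1+c},$$
$$q_1=\frac{J+2}c-2A_0+\frac{2A_0(J-1)}{cJ},\qquad q_j=Q-\frac{2A_0}{cJ}.$$
All other entries of $U$ are zero. Substitution in (12) gives $\Sigma=-\sqrt J\,z$ and $F=0$. In particular, $g_1=0$.

Take $\hat B=sz+\sqrt{1-s^2}\,e_d$. Then
$$2\pi\nabla N_1(B)=s^3z+(2+s^2)\sqrt{1-s^2}\,e_d.$$
Hence $RB^+=B$ holds when
$$s^3=\frac{\pi\sqrt J}{q_1},\qquad|B|=\frac{q_1(2+s^2)}{4\pi}.$$
As $A_0\to0$, we have $s^3\to2\sqrt J/(J+2)<1$. So for small $A_0$, all $q_j$ are positive and $0<s<1$.

On $e_1^\perp$, the matrix $\mathcal K=q_1\nabla^2N_1(B)$ has eigenvalue $0$ along $B$. It has eigenvalue $6s^2/(2+s^2)$ along the perpendicular direction in $\mathrm{span}(z,e_d)$, and $2s^2/(2+s^2)$ in all remaining directions. Both nonzero values lie in $(0,2)$. By Lemma 9, $R(I-\mathcal K)$ has spectral radius below one on $e_1^\perp$.

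**Step 3: continuation.** Keep $q$ fixed, and consider the equations $RU^+=U$, $g_1=0$ and $RB^+=B$ in the unknowns $(U,A,B)$. We check that their Jacobian is invertible at $(\varepsilon,\gamma)=(0,\gamma_\star\mathbf 1)$. The first two equations do not involve $B$ there, and the Jacobian is block triangular with three diagonal blocks.

- On the $d$-th coordinates of $U$, the block is $\gamma_\star\mathbf H-2I$. It is invertible by Lemma 3.
- On $A$ and the other coordinates of $U$, it is, up to row scaling, the derivative of $(F,-g_1)$. This is the Gram matrix of the functions $1_{e_j}x_i$, with $j\le M$ and $i<d$, together with $\sigma(-x_1)$. Its quadratic form is $(|\Sigma|^2+\langle p,Gp\rangle)/4$, which is positive definite.
- On $B$, it is $R(I-\mathcal K)-I$, which is invertible by Step 2.

For small $\kappa$, the implicit function theorem gives a fixed point of $R\mathcal G_q$ whose coordinates $(U,A,B)$ are within $O(\kappa)$ of those in Step 2.

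**Step 4: synchronized perturbations.** At $(0,\gamma_\star\mathbf 1)$, the Jacobian of (11) followed by $R$ is block triangular in the order $A,U,B$. Its diagonal blocks are $1$, $R(I-\gamma_\star\mathbf H)$ and $R(I-\mathcal K)$. Thus $1$ and $-1$ are simple eigenvalues, and all others lie in the open unit disc. We need only follow these two eigenvalues, $\mu_+$ and $\mu_-$, which depend smoothly on the parameters, as do their eigenvectors.

*The eigenvalue $\mu_+$.* The unperturbed eigenvector has $\delta A=1$ and $\delta F=0$. Along it, $-\delta g_1$ is the Schur complement $c_1>0$ of the Gram matrix in Step 3. The $A$-row of the eigenvalue equation gives
$$\mu_+=1-\varepsilon\big(c_1+O(\kappa)\big)\in(0,1).$$

*The eigenvalue $\mu_-$.* The unperturbed eigenvector has $\delta A=0$ and $\delta U=\psi$. By symmetry, $\xi=\xi_1e_1+\xi_zz$ for scalars $\xi_1,\xi_z$. The $B$-row is
$$-\delta B=R(I-\mathcal K)\delta B-\xi_zz.$$
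Since $\mathcal K\hat B=0$ and $\hat B+R\hat B=2sz$, its unique solution is $\delta B=\xi_z\hat B/(2s)$.

Normalize the perturbed eigenvector by $\langle\psi,\delta U\rangle=1$. Its $A$-row is $(\mu_--1)\delta A=\varepsilon(\xi_1+O(\kappa))$, so $\delta A=-\varepsilon\xi_1/2+O(\kappa^2)$. Therefore $\delta V=-\delta A\,e_1+\varepsilon\,\delta B$ is $O(\kappa)$ and satisfies
$$\xi\cdot\delta V=\tfrac12\varepsilon|\xi|^2+O(\kappa^2).$$
By (2), the $U$-rows are
$$\mu_-R\,\delta U_j=\delta U_j-\gamma_j\big[(\mathbf H\delta U)_j+H(e_j,V)\delta V\big].$$
Pair them with $\psi$, using $R\psi=\psi$, $|\psi_j|^2=1/M$ and $\sum_j\gamma_j=h(m-k)$. This gives
$$1-\mu_-=\frac{h(m-k)\lambda_\star}M+\frac{hk|\xi|^2}{\lambda_\star}+O(\kappa^2)=\frac{2\eta}{\eta_\star}(1-\rho_M\kappa)+O(\kappa^2).$$
Since $\eta/\eta_\star\le1+\rho\kappa$ and $\rho<\rho_M$, we get $\mu_-\in(-1,0)$ for small $\kappa$.

**Step 5: perturbations that break synchrony.** When $k\ge2$, it remains to treat the complementary subspace $\{\delta U=0,\ \sum_i\delta v_i=0\}$. By (2), $\partial_w\Psi(v,v)=0$. So this subspace is invariant, and the Jacobian acts on each $\delta v_i$ by $R(I-\widetilde{\mathcal K})$, where
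$$\widetilde{\mathcal K}=q_1\nabla^2N_1(B)+\varepsilon\,\mathcal C,\qquad\mathcal C=\nabla_V^2\Big(\mathbb E[\tau(x)\sigma(V\cdot x)]+\sum_{l\ge2}q_lN_l(V)\Big)$$
and $\tau(x)=\sum_j1_{e_j}U_j\cdot x$. By homogeneity, $\widetilde{\mathcal K}V=0$.

The first term of $\mathcal C$ equals
$$\frac{1}{\sqrt{2\pi}\,|V|}\,\mathbb E\big[\tau\,xx^{\mathsf T}\,\big|\,V\cdot x=0\big].$$
Thus $\mathcal C$ stays bounded as $\kappa\to0$, and $\widetilde{\mathcal K}\prec2I$ for small $\kappa$. On $e_1^\perp$, the matrix $q_1\nabla^2N_1(B)$ annihilates $B$ and is uniformly positive on its orthogonal complement. It therefore suffices to show that $\hat B^{\mathsf T}\mathcal C\hat B$ has a positive limit as $\kappa\to0$. A Schur complement then shows that $\widetilde{\mathcal K}$ is positive definite on $e_1^\perp$, which is a complement of $\mathbb RV$. Since $RV\ne\pm V$, Lemma 9 applies.

To compute the limit, note that $x_1=\varepsilon B\cdot x/A$ on the hyperplane $V\cdot x=0$. So $1_{e_1}=1_{\hat B}$ there, and the hyperplane tends to $e_1^\perp$. For unit vectors $u,b$ and any vector $y$, Gaussian integration by parts gives
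$$\sqrt{2\pi}\;\mathbb E\big[1_u\,(y\cdot x)(b\cdot x)^2\big]=(y\cdot u)\big(1-(b\cdot u)^2\big)+2(b\cdot u)(y\cdot b).$$
We apply this in $e_1^\perp$ with $b=\hat B$, and differentiate $N_l$ directly. The limit of $2\pi A_0\,\hat B^{\mathsf T}\mathcal C\hat B$ is the sum of three contributions:

- from $U_1$: $\ 2Ks\sqrt J$;
- from $U_2,\dots,U_M$: $\ -(Q+K)(J-s^2)-2s^2(1+K)$;
- from $N_2,\dots,N_M$: $\ q_2\big(J-s^2+2J(1-s^2)\big)$.

As $A_0\to0$, this sum tends to $\Xi(s_0)$, where
$$\Xi(s)=2JQ(1-s^2)-K(\sqrt J-s)^2-2s^2,\qquad s_0^3=\frac{2\sqrt J}{J+2}.$$
We claim that $\Xi(s_0)>0$ for $J\ge3$. We use $K<1.69$ and $1/(1+c)>0.61$. The function $\Xi$ is concave and $\Xi(0)>0$, so it is enough to check positivity at an upper bound for $s_0$.

If $J=3$, then $s_0<0.885$ and
$$\Xi(0.885)>6(2.22)(0.216)-1.69(0.72)-1.57>0.$$
If $J\ge4$, then $s_0<7/8$, $Q\ge0.6J+0.4$ and $(\sqrt J-7/8)^2\le J-2.7$. Hence
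$$\Xi(7/8)>0.28J^2-1.52J+3>0.$$
We now fix $A_0>0$ small enough for Step 2 and, when $M\ge4$, for this positivity to persist. Then we choose $\kappa_0$ small enough for Steps 3–5. The positivity is needed only for $k\ge2$, and it is the only use of $M\ge4$.

**Step 6: conclusion.** Set
$$\alpha_j=\frac{3M}m\cdot\frac{q_j}{\min_lq_l}.$$
After decreasing $\kappa_0$ if necessary, $n_j\ge3$ and $1/n_j<\alpha_j<1/2$. The vector $(\pi^2\alpha_j)_j$ is a positive multiple of $q$, so a dilation of our fixed point satisfies the hypotheses of Proposition 8. That proposition gives convergence to minima of type $n$ from an open set. The surviving norms are close to $\alpha_j$ or $\alpha_j'$, both of which are $\Theta(1/m)$. The vanishing neurons track a fixed positive multiple of $\theta_t^2R^t(-Ae_1+\varepsilon B)$, with $B\cdot e_d>0$. This gives the remaining assertions. ∎
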